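# A Short Proof of Bell's Theorem on Corner Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of a theorem of Bell on integer programs with integer data and $n$ non-basic variables: an inequality that defines a face of the integer polyhedron containing a unit $(n-1)$-cube of the lattice also defines a face of a corner polyhedron of order at most $2^{n-1}$. The proof is one induction on the number of constraints. It does not use the Doignon–Bell–Scarf theorem, which comes out as another special case. The same induction shows that a full-dimensional integer polyhedron is an intersection of corner polyhedra of order at most $2^n-n$. Neither bound can be lowered in general.

## 1. Background

Consider the integer program

$$\text{minimize } cw \quad\text{subject to}\quad Aw=\bar b,\quad w\ge 0,\quad w \text{ integral}, \tag{1.1}$$

where $A$ is an $m\times(n+m)$ integer matrix of rank $m$, $\bar b$ is an integer vector, and $n\ge1$. The convex hull of the feasible points is the *integer polyhedron*. If only $k$ of the conditions $w_i\ge0$ are kept, the convex hull is a *corner polyhedron of order $k$*. Those of Gomory [8] have order $n$.

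Bell and Fisher [5] showed that for $n\le2$ the corner polyhedra of order $n$ intersect in the integer polyhedron; see also [2, Appendix B]. Bell's main result for higher dimensions [3, Theorem 3.5] is the theorem stated in the abstract. His proof combines two theorems.

i) A system of linear inequalities in $n$ variables with no lattice solution has a subsystem of at most $2^n$ inequalities with none [3, Theorem 3.4]. Bell applies this in dimension $n-1$, to the first lattice hyperplane beyond the face.

ii) A convex set that contains the cube, and no lattice point of that hyperplane, contains no lattice point further out [3, Theorem 3.3]. This is proved by slicing a pyramid over the cube.

Statement (i) is now called the Doignon–Bell–Scarf theorem [4, 7, 11]; see also Hoffman [9] and Todd [13]. Its textbook proof [12, Theorem 16.5], followed in [1, Section 2], passes to an irredundant subsystem, enlarges the right-hand sides as far as possible, finds a lattice point on each shifted hyperplane, and compares parities. The simplest earlier route to the face theorem that I know is this proof together with (ii).

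Here both theorems are replaced by one induction, Theorem 3.1, whose step takes one maximum and one midpoint. Its ingredients have earlier sources. The midpoint of two points of equal parity is used in [3, 4, 7, 11]. When unrolled, the induction shifts the constraints one at a time, a device that goes back to Bell and Scarf and is explicit in [1] and [6, Lemma 2.3]. The closest earlier argument is that of Chestnut, Hildebrand and Zenklusen [6, proof of Theorem 3.12]. For a system whose integer solutions all lie in a hyperplane and have $p$ parities, they show that at most $2^n-p$ of the points stopping the shifted constraints lie on either side.

This note contributes two things. It puts such a count into the induction hypothesis, and it observes that the cube is then needed only for its $2^{n-1}$ parities, so that (ii) can be dropped altogether.

## 2. Corner Polyhedra and Their Faces

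Choose a basis and write $w=(y,x)$ with $y=b-Nx$, where $b$ and $N$ are rational. Put

$$X=\{x\in\mathbb Z^n \mid b-Nx \text{ integral}\}.$$

Each $w_i$, for $i\in S=\{1,\dots,n+m\}$, is an affine function of $x$ with integer values on $X$. For $I\subseteq S$ let

$$X(I)=\{x\in X\mid w_i(x)\ge0 \text{ for all } i\in I\}.$$

With square brackets for convex hulls, $[X(S)]$ is the integer polyhedron and $[X(I)]$ is a corner polyhedron of order $|I|$.

As in [3], a face is identified with its inequality $tx\ge t_0$, where $t\ne0$. Thus an $(n-1)$-dimensional face of $[X(S)]$ is also a face of $[X(I)]$ when its inequality holds on $X(I)$.

The following examples show what bounds can be hoped for. They adapt the usual example for the bound $2^n$ [12, p. 235] and are not needed for the upper bounds.

**Proposition 2.1.** For every $n\ge1$:

i) there is a problem (1.1) with $X=\mathbb Z^n$ and a face containing $\{0,1\}^{n-1}\times\{1\}$ that is not a face of any corner polyhedron of order less than $2^{n-1}$;

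ii) there is a problem (1.1) whose integer polyhedron has dimension $n$ and is not an intersection of corner polyhedra of order less than $2^n-n$.

*Proof.* Let $a_1=1$ and $a_j=2$ for $j>1$. For $J\subseteq\{1,\dots,n\}$ put

$$d_J(x)=\sum_{j\in J}a_j(1-x_j)+\sum_{j\notin J}a_jx_j .$$

The constraint $d_J\ge1$ excludes every non-negative integer point with support $J$, and admits every 0–1 point with a different support. In each example we add constraints with integer data to $x\ge0$. Slack variables then give the form (1.1), with $X=\mathbb Z^n$.

i) Add $d_J\ge1$ for the $2^{n-1}$ sets $J$ not containing $n$. Then $x_n\ge1$ holds on $X(S)$, and the stated cube is feasible. Omitting any added constraint admits a 0–1 point with $x_n=0$.

ii) Add $x_1\le1$, and $d_J\ge1$ for all $|J|\ge2$. These are $2^n-n$ constraints. Let $e_j$ be the $j$th unit vector. Since $d_{\{1,j\}}(ke_j)=3-2k$ for $j>1$, we have $X(S)=\{0,e_1,\dots,e_n\}$.

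Each added constraint is the only one violated by some integer point with $\sum x_j\ge2$. For $x_1\le1$ this point is $2e_1$, and for $d_J\ge1$ it is the 0–1 point with support $J$. So every corner polyhedron of order less than $2^n-n$ contains the simplex $[X(S)]$ and a point beyond its facet $\sum x_j=1$. The centroid of that facet is therefore interior to each of these finitely many sets, and hence to their intersection. It is not interior to $[X(S)]$. ∎

## 3. Parity and the Number of Constraints

If $X$ is empty there is nothing to prove, so assume it is not. Then $X$ is a translate of the group

$$L=\{x\in\mathbb Z^n\mid Nx\text{ integral}\}.$$

If $q$ is a common denominator of the entries of $N$, then $q\mathbb Z^n\subseteq L\subseteq\mathbb Z^n$, so $L$ has a basis of $n$ vectors.

Two points of $X$ have the same *parity* if their difference lies in $2L$. There are $2^n$ parities, and the midpoint of two points of the same parity lies in $X$.

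An *$(n-1)$-cube*, as in [3], is a unit cube in lattice coordinates: the set of points

$$x^0+\delta_1u^1+\dots+\delta_{n-1}u^{n-1},\qquad \delta_j\in\{0,1\},$$

where $x^0\in X$ and $u^1,\dots,u^n$ is a basis of $L$. These $2^{n-1}$ points have different parities, since their coordinate vectors $\delta$ differ modulo 2.

In the next two theorems $X$ stays fixed, while $(w_i)_{i\in S}$ may be any finite family of real affine functions on $\mathbb R^n$. A point satisfies a strict inequality $f>\alpha$ *weakly* if $f\ge\alpha$ there.

**Theorem 3.1.** Let $K\subseteq\mathbb R^n$ be defined by finitely many strict linear inequalities, with $K\cap X(S)=\emptyset$. Assume that the $w_i$ have integer values on $X$, or that $K$ is bounded. Let $V\subseteq X(S)$ consist of points of different parities that satisfy the inequalities of $K$ weakly. Then there is a set $I\subseteq S$ with

$$K\cap X(I)=\emptyset\qquad\text{and}\qquad |I|+|V|\le2^n .$$

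*Proof.* Use induction on $|S|$. If $S=\emptyset$, take $I=\emptyset$; then $|V|\le 2^n$ because there are only $2^n$ parities.

Otherwise pick $i\in S$ and put $T=S\setminus\{i\}$. If $K\cap X(T)=\emptyset$, apply the induction hypothesis to $T$, $K$, $V$. If not, the values of $w_i$ on $K\cap X(T)$ are negative, and they are integers or finite in number. So some point $z$ maximizes $w_i$ on $K\cap X(T)$, and

$$w_i(z)<0\le w_i(v)\qquad\text{for all } v\in V. \tag{3.1}$$

No $v\in V$ has the parity of $z$, since $(z+v)/2$ would then be a point of $K\cap X(T)$ with a larger value of $w_i$. Put

$$K'=\{x\in K\mid w_i(x)>w_i(z)\},\qquad V'=V\cup\{z\}\subseteq X(T).$$

By the choice of $z$, $K'\cap X(T)=\emptyset$. By (3.1), the points of $V'$ satisfy the inequalities of $K'$ weakly. The induction hypothesis for $T$, $K'$, $V'$ therefore gives $J\subseteq T$ with

$$K'\cap X(J)=\emptyset\qquad\text{and}\qquad |J|+|V|+1\le2^n.$$

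Every point of $K$ with $w_i\ge0$ lies in $K'$, so $I=J\cup\{i\}$ is as required. ∎

Taking $V$ empty gives the Doignon–Bell–Scarf theorem, with real coefficients allowed.

**Theorem 3.2** ([3, Theorem 3.4])**.** If $X(S)=\emptyset$, then $X(I)=\emptyset$ for some $I\subseteq S$ with $|I|\le2^n$.

*Proof.* Apply Theorem 3.1 with $V=\emptyset$ and $K=(-k,k)^n$, for $k=1,2,\dots$. Since $S$ has finitely many subsets, one set $I$ serves for arbitrarily large $k$, and then $X(I)=\emptyset$. (For integer data one may simply take $K=\mathbb R^n$.) ∎

Taking $V$ to be the cube gives the main theorem.

**Theorem 3.3** ([3, Theorem 3.5])**.** Let $tx\ge t_0$ be a face of the integer polyhedron of (1.1) that contains an $(n-1)$-cube. Then it is a face of a corner polyhedron $[X(I)]$ with

$$|I|\le\min(n+m,\,2^{n-1}).$$

*Proof.* Apply Theorem 3.1 with $K=\{x\mid tx<t_0\}$ and with the cube as $V$. We obtain $I\subseteq S$ such that $tx\ge t_0$ holds on $X(I)$ and $|I|\le2^n-2^{n-1}=2^{n-1}$. Also $|I|\le|S|=n+m$. ∎

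A facet that contains no cube still has $n$ parities, and this bounds the order needed for the whole polyhedron.

**Corollary 3.4.** If the integer polyhedron of (1.1) has dimension $n$, then

$$[X(S)]=\bigcap_{|I|=r}[X(I)],\qquad\text{where } r=\min(n+m,\,2^n-n).$$

*Proof.* The convex hull of the integer points of a rational polyhedron is a polyhedron [10]. Hence $[X(S)]$ is defined by its facet inequalities. Let $tx\ge t_0$ be one of them.

The facet is the convex hull of the points of $X(S)$ on it, so it contains $n$ affinely independent points of $X(S)$. Choose such a set $V$ with $|[V]\cap X|$ least. If two of its points had the same parity, replacing one of them by their midpoint would preserve affine independence and lower this number. So the parities are different.

Theorem 3.1 with $K=\{x\mid tx<t_0\}$ now shows that $tx\ge t_0$ holds on some $X(I)$ with $|I|\le r$, and $I$ may be enlarged to size $r$. Thus the intersection lies in $[X(S)]$. The opposite inclusion is immediate. ∎

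For $n=1,2$ we have $2^n-n=n$. This recovers the low-dimensional result [3, Corollary 3.6] in the non-degenerate case, which is the case treated by the proof there.

## 4. Conclusions

The proof of Theorem 3.1 is a count. Each constraint that is kept uses up a new parity, and the cube has already used half of them. It needs no irredundant subsystem, no passage to a neighbouring lattice hyperplane and no slicing argument. The cube may be replaced by any $p$ points of $X(S)$ on the face that have different parities, and the bound becomes $2^n-p$. The case $p=1$ is Scarf's bound [11] on the number of binding constraints.

By Proposition 2.1 and Corollary 3.4, the largest intersection order needed for a full-dimensional integer polyhedron, as $m$ varies, is exactly $2^n-n$. The corresponding number for empty or lower-dimensional integer polyhedra is not determined here.
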